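# Interpolating a Grid Mechanism Costs a Factor Θ(d^{1/3}) in Concentrated Privacy in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Numerically designed mechanisms for private federated learning are specified on a grid and then interpolated to continuous inputs. For one coordinate-wise design, the interpolated MVU (I-MVU) mechanism, this gives a dimension-free guarantee at every Rényi order and every $L_2$ sensitivity. We determine how far such a guarantee extends to arbitrary $d$-dimensional grid mechanisms with finitely many outputs. Each of them has an interpolation that multiplies its privacy parameter by $O(d^{1/3})$. On grids with at least $d^{1/6}$ points per coordinate, some of them have no better interpolation, and two points per coordinate can already force a factor $\Omega(d^{1/4})$. For high-privacy mechanisms on sufficiently large grids, we also find the optimal worst-case factor at a single sensitivity of $\Delta\le\sqrt d$ grid steps. It is $\Theta(\min\{d^{1/3},\sqrt d/\Delta\})$, whereas the multilinear form of the I-MVU rule loses $\Theta(\min\{d,\sqrt d/\Delta\})$.

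## 1. Introduction

In private federated learning (FL), each client turns a real-valued model update into a short random message. Numerical mechanism design chooses the distribution of that message by optimization. Since an optimizer handles only finitely many inputs, the mechanism is first designed on a grid and afterwards extended to the points in between.

The MVU mechanism (Chaudhuri et al., 2022) performs this extension by randomized rounding, which increases the sensitivity of a high-dimensional update. Guo et al. (2023) interpolate log-probabilities instead. With two grid points per coordinate, their I-MVU mechanism has a Rényi guarantee of the same form as the Gaussian mechanism, with no dependence on the dimension $d$.

Their analysis needs the coordinates to be privatized independently. They note that this restricts I-MVU to at least one bit per coordinate, and they also suggest revisiting the underlying design problem. A natural next step is to design a vector mechanism jointly on the grid and then interpolate it. Under pure differential privacy, the extension costs at most a factor of two (Borgs et al., 2018). To our knowledge, its cost under the Gaussian-type guarantee was unknown.

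We show that the worst-case cost is polynomial in $d$ and find the exponent. All results concern finite output alphabets and privacy at all Rényi orders simultaneously.

1. **A better interpolation.** Every grid mechanism can be interpolated with an $O(d^{1/3})$ loss, at all sensitivities at once (Theorem 1).
2. **A matching example.** On a grid with about $d^{1/6}$ points per coordinate, there is a mechanism with $O(d^{2/3})$ output bits all of whose interpolations lose $\Omega(d^{1/3})$. On the two-point grid, there is one with $O(\sqrt d)$ bits that forces $\Omega(d^{1/4})$ (Theorem 2).
3. **The reach of the I-MVU rule.** In the high-privacy regime and on sufficiently large grids, multilinear interpolation of log-probabilities is optimal up to constants for sensitivities between $d^{1/6}$ and $\sqrt d$ grid steps. At smaller sensitivities it is suboptimal, by a factor of up to $d^{2/3}$ (Theorem 3 and Corollary 1).

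## 2. Background

We write $|x|$ for the Euclidean norm and use natural logarithms. The symbols $\lesssim$, $O$, $\Omega$ and $\Theta$ hide absolute constants only.

### 2.1 Differential Privacy

A mechanism on $\mathcal X\subseteq\mathbb R^d$ is a measurable family $(P_x)_{x\in\mathcal X}$ of distributions on a finite set $\mathcal Y$. The Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_yP(y)^\alpha Q(y)^{1-\alpha}$.

**Definition 1.** A mechanism is *$(M,\Delta)$-private* if
$$D_\alpha(P_x\|P_{x'})\le \alpha M\Delta^2/2\qquad\text{for all }\alpha>1\text{ and all }|x-x'|\le\Delta .$$
It is *$M$-private* if this holds for every $\Delta>0$.

The first condition is zero-concentrated differential privacy (Bun and Steinke, 2016) at $L_2$ sensitivity $\Delta$. The second is the guarantee given by Gaussian noise of variance $1/M$.

### 2.2 Grid Mechanisms and Interpolation

**Definition 2.** A *grid mechanism* is a mechanism $P$ on $\{0,\dots,B-1\}^d$, where $B\ge2$. An *interpolation* of $P$ is a mechanism $Q$ on $[0,B-1]^d$ with $Q_a=P_a$ at every grid point $a$.

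If $P$ is $M$-private and $Q$ is $(M',\Delta)$-private, we call $M'/M$ the *inflation* at sensitivity $\Delta$. Distances are measured in grid steps.

All distributions of a private mechanism on the grid or the box have the same support, which we take to be $\mathcal Y$. Clamping each coordinate to $[0,B-1]$ does not increase distances. We use clamping to regard $P$ as defined on $\mathbb Z^d$ and $Q$ as defined on $\mathbb R^d$.

### 2.3 I-MVU Mechanism

Let $U$ be uniform on $[0,1)^d$ and apply the floor function coordinate-wise. The *multilinear rule* is
$$I_x(y)\ \propto\ \exp\big(\mathbb E\log P_{\lfloor x+U\rfloor}(y)\big).\tag{1}$$
When $P$ is a product of scalar MVU mechanisms, this is I-MVU.

Guo et al. (2023, Lemma 2 and Theorem 2) prove the following. Suppose the natural parameter of a scalar mechanism is affine in its input, and its Fisher information is at most $M$ on all of $\mathbb R$. Then the mechanism and its $d$-fold product are $M$-private.

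## 3. Multiscale Interpolation

**Motivation.** Averaging over a window of width $w\ge1$ in each coordinate has two costs. It moves the input by about $w\sqrt d$, which is $w$ times the typical distance to the grid. It also leaves a Lipschitz factor of about $d^{1/4}/\sqrt w$. The two balance at $w=d^{1/6}$, and the privacy parameter scales as the square of the Lipschitz factor. To reproduce $P$ on the grid, the window must shrink near grid points.

Fix an $M$-private grid mechanism $P$ and put
$$L=\sqrt{M/2},\qquad \Lambda=d^{1/6},\qquad r=r(x)=\operatorname{dist}(x,\mathbb Z^d).$$

**Rounding kernel.** Let $c:\mathbb R\to\mathbb R$ equal $n$ on $[n-\frac14,n+\frac14]$ for each integer $n$, and be linear in between. Then $c$ is 2-Lipschitz and $|c(t)-t|\le\frac14$. With $Z\sim N(0,I_d)$ independent of $U$, define
$$R_w(x)=\big\lfloor c\big(c(x)+wZ\big)+U\big\rfloor .$$

**Choosing the scale.** Set $r_j=2^{j-3}$, $s_j=r_j/\Lambda^2$ and $w_j=\max\{s_j,\sqrt{s_j}\}$. For $j\ge1$ let $A_j=R_{w_j}(x)$. Let $A_0$ be the lattice point nearest to $x$, which is used only when $r\le\frac14$.

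Define a distribution $\mu_x$ on $\mathbb Z^d$ as follows.

- If $r\le r_0$, use $A_0$.
- If $r_j\le r\le r_{j+1}$ with $j\ge0$, put $\varphi=\frac\pi2(r/r_j-1)$. Use $A_j$ with probability $\cos^2\varphi$ and $A_{j+1}$ with probability $\sin^2\varphi$.

As in I-MVU, we average natural parameters:
$$q(y)=\exp\big(\mathbb E_{a\sim\mu_x}\log P_a(y)\big).\tag{2}$$

**Controlling the normalizer.** The total mass of $q$ is at most one, and it can be so small that normalizing destroys privacy. We restore mass using the mixtures $m_j=\mathbb E P_{A_j}$. For $j\ge1$ and a large absolute constant $C_1$, let
$$\ell_j=\log\frac{m_j}{q},\qquad \tau_j=C_1\Lambda L\,\big(\min\{r-r_{j-2},\,r_{j+1}-r\}\big)_+,$$
$$u_j=m_j\exp\Big(-\big(\sqrt{(\ell_j)_+}-\tau_j\big)_+^2\Big).$$
The *multiscale interpolation* is
$$Q_x(y)\ \propto\ u(y):=\max\{q(y),u_1(y),u_2(y),\dots\}.\tag{3}$$
If $\tau_j=0$, then $u_j=\min\{m_j,q\}$, which does not affect the maximum. At most three of the $\tau_j$ are positive at any $x$. At a grid point $a$ they all vanish, so $Q_a=P_a$.

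### 3.1 Privacy Analysis

We first reduce privacy to a statement about real-valued functions, and then bound the displacement and the fluctuations of the kernel. Complete proofs are in Appendix A.

**Lemma 1.** *Let $P,Q$ be positive distributions on $\mathcal Y$ and let $\kappa\ge0$. Then $D_\alpha(P\|Q)\le\alpha\kappa^2$ for all $\alpha>1$ if and only if, for every distribution $\nu$,*
$$\sqrt{\mathrm{KL}(\nu\|Q)}\le\sqrt{\mathrm{KL}(\nu\|P)}+\kappa .$$

Call a random variable $\xi$ *$s$-subgaussian* if $\log\mathbb Ee^{t(\xi-\mathbb E\xi)}\le s^2t^2/2$ for all real $t$.

**Lemma 2.** *Let $x\in\mathbb R^d$ and $w>0$.*

*(a) $\mathbb E|R_w(x)-x|^2\lesssim r(x)^2+d\min\{w^2,w^4\}$.*

*(b) Let $f$ be 1-Lipschitz on $\mathbb Z^d$ and let $S$ be a set of $k$ coordinates. Conditionally on $(Z_i,U_i)_{i\notin S}$, the variable $f(R_w(x))$ is $O\big(w+(1+\sqrt w)k^{1/4}\big)$-subgaussian.*

**Theorem 1.** *For all $d\ge1$, $B\ge2$ and $M>0$, the multiscale interpolation of an $M$-private grid mechanism is $O(d^{1/3}M)$-private.*

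**Proof sketch.** At scale $r_j$, only $O(r_j^2)$ coordinates of $c(x)$ move with $x$. On these coordinates the Gaussian score has size $1/w_j$, and Lipschitz functions fluctuate by $O(\Lambda w_j)$. Their product is $O(\Lambda)$ at every scale. This controls both $q$ and the mixtures $m_j$. The correction (3) keeps this control and makes the normalizer at least a constant.

If $P$ is a product of $M$-private mechanisms on blocks of at most $k$ coordinates, applying Theorem 1 to each block gives inflation $O(k^{1/3})$, because Rényi divergences add.

## 4. Lower Bound

### 4.1 A Mechanism That Resists Interpolation

**Motivation.** An integer vector $h$ satisfies $\|h\|_1\le|h|^2$. A short lattice step therefore has limited correlation with any sign vector, and a small codebook can be private on the grid. A real step can point straight at a codeword.

**Construction.** Put $T=B\sqrt d$ and $N=\lceil T^2e^{2T}\rceil$. Write $\bar x=x-\frac{B-1}2\mathbf 1$, and let $\phi$ clip a real number to $[-T,T]$. Given $g_1,\dots,g_N\in\{\pm1\}^d$, let $\mathcal Y$ consist of the $2N$ vectors $\pm g_j$, counted with multiplicity. For $0<\lambda\le1/(2T)$, define
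$$P_a(y)=\frac{1+\lambda\,\phi(\langle y,\bar a\rangle)}{2N}.\tag{4}$$
This is a distribution because $\phi$ is odd. Its output takes $O(B\sqrt d)$ bits.

**Lemma 3.** *There are an absolute constant $c_0\in(0,\frac12]$ and a codebook $g_1,\dots,g_N$ such that, for every $0<M\le1/(B^2d)$, the mechanism (4) with $\lambda=c_0\sqrt M$ is $M$-private on the grid.*

**Theorem 2.** *Let $d\ge1$, $B\ge2$, $\Delta>0$ and $0<M\le1/(B^2d)$. If an interpolation of the mechanism in Lemma 3 is $(M',\Delta)$-private, then*
$$\frac{M'}M\ \gtrsim\ \min\Big\{\sqrt B\,d^{1/4},\ \frac{\sqrt d}{B},\ \frac{B\sqrt d}{\Delta^2}\Big\}.$$

For $B$ of order $d^{1/6}$ and $\Delta\le d^{1/6}$, the bound is $\Omega(d^{1/3})$, which matches Theorem 1. For $B=2$ and $\Delta\le d^{1/8}$, it is $\Omega(d^{1/4})$.

The interpolation may depend arbitrarily on $P$ and $\Delta$, and it need not be continuous. By data processing, the bound also covers mechanisms with larger alphabets from which a fixed post-processing recovers $P$ on the grid.

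**Proof sketch.** On a random grid point, the output of (4) has correlation of order $\lambda T^2$ with the input. Privacy limits how much of it is lost when a fraction of the coordinates move off the grid. The perturbed input satisfies a dimension-free concentration inequality, which in turn limits the correlation that a private $O(T)$-bit output can have.

### 4.2 Comparison with Existing Rules

**Theorem 3.** *Let $B\ge2$, $0<\Delta\le\sqrt d$ and $0<M\le1/d$. Over all $M$-private grid mechanisms, the worst-case inflation of the multilinear rule (1) at sensitivity $\Delta$ is $\Theta(\min\{d,\sqrt d/\Delta\})$.*

**Corollary 1.** *Let $0<\Delta\le\sqrt d$, $B\ge\max\{2,d^{1/6},\Delta\}$ and $0<M\le1/(B^2d)$. Over all $M$-private grid mechanisms, the worst-case inflation of the best interpolation at sensitivity $\Delta$ is $\Theta(\min\{d^{1/3},\sqrt d/\Delta\})$.*

The condition on $M$ says that replacing one grid input by any other has at most constant privacy cost, as in local privacy. The table compares three rules under the assumptions of the corollary. Its first row uses the fact that rounding increases distances by at most $\sqrt d$.

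| Rule | Inflation at sensitivity $\Delta$ | At $\Delta=1$ |
|---|---|---|
| Nearest grid point | $O(d/\Delta^2)$ | $O(d)$ |
| Multilinear rule (1) | $\Theta(\min\{d,\sqrt d/\Delta\})$ | $\Theta(d^{1/2})$ |
| Best possible | $\Theta(\min\{d^{1/3},\sqrt d/\Delta\})$ | $\Theta(d^{1/3})$ |

## 5. Related Work

**Privacy-aware compression.** The closest work is Guo et al. (2023), from which we take the privacy guarantee and the idea of averaging natural parameters. The growth of sensitivity under rounding also appears in Kairouz et al. (2021), Agarwal et al. (2021) and Chaudhuri et al. (2022). Those papers analyze particular mechanisms, while Theorem 2 constrains every interpolation rule.

**Extending private mechanisms.** Borgs et al. (2018) extend any $\epsilon$-differentially private mechanism from a subset of a metric space at cost $2\epsilon$. Theorem 2 rules out a constant-factor analogue for concentrated privacy, even from the vertices of a Euclidean cube. Qiu (2026) and Liu and Qiu (2026) interpolate log-probabilities under pure metric privacy.

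**Lipschitz extension.** Banach-valued Lipschitz maps extend from any subset of Euclidean $\mathbb R^d$ with loss $O(\sqrt d)$ (Lee and Naor, 2005), and nets can force a loss of $\Omega(d^{1/4})$ (Mendel and Naor, 2013). Balancing smoothing against displacement goes back to Bourgain (1987) and Begun (1999). Gluing scales by distance to the domain is Whitney's method, as used by Johnson et al. (1986).

We also recall an $O(d^{1/6})$ bound for Banach-valued maps on $\mathbb Z^d$, attributed to Naor and Schechtman in Naor (2024). We have not verified that attribution, do not use the bound, and claim no priority for the exponent in that setting. These results do not directly give ours. Our target is a nonlinear space of distributions, which requires the correction (3), and our obstruction has to be a private mechanism.

**Information inequalities.** Lemma 1 restates the variational formula for Rényi divergence (van Erven and Harremoës, 2014). The last step of our lower bound is related to Barnes et al. (2020), who show that Fisher information grows at most linearly in the message length when the score is subgaussian.

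## 6. Conclusion

The dimension-free guarantee of I-MVU does not carry over to jointly designed mechanisms. For finite alphabets and privacy at all Rényi orders, the optimal inflation in the worst case over grids and mechanisms is $\Theta(d^{1/3})$. A multiscale average of natural parameters, with a corrected normalizer, attains it.

**Limitations.**

1. For $B=2$, a gap remains between $\Omega(d^{1/4})$ and $O(d^{1/3})$.
2. Theorem 2 uses all Rényi orders. It gives no bound at one fixed order, or for $(\epsilon,\delta)$-privacy with moderate $\delta$.
3. The bounds are worst-case, and structured designs can lose less. We do not claim that (3) is efficiently computable or unbiased between grid points.

## Appendix A. Proofs

### A.1 Tools

We use the following standard facts (Boucheron et al., 2013, Chapters 2 and 4–6).

- Subgaussian constants are subadditive. An $s$-subgaussian variable has variance at most $s^2$ and centered $L_4$ norm $O(s)$.
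- If $\Pr(|\xi|>t)\lesssim e^{-t^2/s^2}$ for all $t>0$, or if $\mathbb Ee^{\xi^2/s^2}\lesssim1$, then $\xi$ is $O(s)$-subgaussian.
- A function of $k$ independent variables that changes by at most $b$ when one variable changes is $b\sqrt k$-subgaussian.
- Suppose each factor of a product measure satisfies $\operatorname{Ent}(g^2)\le2s^2\,\mathbb E(g')^2$ for smooth $g$. Then 1-Lipschitz functions are $s$-subgaussian. The standard Gaussian has $s=1$.
- If $\xi$ is $s$-subgaussian under $\mathbb P$, then
$$|\mathbb E_{\mathbb Q}\xi-\mathbb E_{\mathbb P}\xi|\le s\sqrt{2\,\mathrm{KL}(\mathbb Q\|\mathbb P)}.\tag{5}$$

We also use *Lipschitz approximation*. If $|g(v)-g(v')|\le b\operatorname{dist}(v,v')+\epsilon$ on a metric space, then $g$ is within $\epsilon$ of the $b$-Lipschitz function $v\mapsto\inf_{v'}[g(v')+b\operatorname{dist}(v,v')]$.

For a positive vector $m$ with $m(\mathcal Y)\le1$, we keep the notation $\mathrm{KL}(\nu\|m)=\sum_y\nu(y)\log(\nu(y)/m(y))$. Among distributions supported on a nonempty set $E$, it is minimized by $\nu=m(\cdot\mid E)$, with value $\log(1/m(E))$.

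**Proof of Lemma 1.** Jensen's inequality, with equality at $\nu\propto P^\alpha Q^{1-\alpha}$, gives
$$(\alpha-1)D_\alpha(P\|Q)=\max_\nu\big[(\alpha-1)\mathrm{KL}(\nu\|Q)-\alpha\,\mathrm{KL}(\nu\|P)\big].$$
The Rényi bounds are therefore equivalent to $\mathrm{KL}(\nu\|Q)\le\frac\alpha{\alpha-1}\mathrm{KL}(\nu\|P)+\alpha\kappa^2$ for all $\nu$ and all $\alpha>1$. The infimum of the right side over $\alpha$ is $(\sqrt{\mathrm{KL}(\nu\|P)}+\kappa)^2$. ∎

With $L=\sqrt{M/2}$, consider the functions
$$x\mapsto\sqrt{\mathrm{KL}(\nu\|P_x)},\qquad x\mapsto\sqrt{\log(1/P_x(E))}.\tag{6}$$
By Lemma 1, $M$-privacy is equivalent to the first being $L$-Lipschitz for every $\nu$. The second is a minimum of such functions, so it is then $L$-Lipschitz too. For an $(M,\Delta)$-private mechanism on $\mathbb R^d$, subdividing a segment shows that both functions change by at most $L(|x-x'|+\Delta)$.

Define $J(p)=p\sqrt{1+\log(1/p)}$, which is concave on $(0,1]$.

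**Lemma 4.** *On one probability space, let $G\ge0$ be $\epsilon$-subgaussian and let $\xi$ be centered and $s$-subgaussian. Then $|\mathbb E\,\xi e^{-G^2}|\le8s\epsilon\,J(\mathbb Ee^{-G^2})$.*

*Proof.* Put $p=\mathbb Ee^{-G^2}$ and $b=\sqrt{\log(1/p)}$. Let $\tilde{\mathbb E}$ denote expectation under the density $e^{-G^2}/p$. The relative entropy of this measure is $h=b^2-\tilde{\mathbb E}G^2\ge0$. Hence $h\le b^2$ and $\tilde{\mathbb E}G\le b$.

We claim that $h\le32\epsilon^2(1+b^2)$. This is immediate if $\epsilon\ge\frac12$. Otherwise, Jensen's inequality gives $b^2\le\mathbb EG^2\le(\mathbb EG)^2+\epsilon^2$, and (5) gives $\mathbb EG\le\tilde{\mathbb E}G+\epsilon\sqrt{2h}$. Therefore
$$h\le2b\epsilon\sqrt{2h}+2\epsilon^2h+\epsilon^2\le\tfrac h4+8b^2\epsilon^2+\tfrac h2+\epsilon^2,$$
which proves the claim. By (5) again, $|\mathbb E\,\xi e^{-G^2}|=p|\tilde{\mathbb E}\xi|\le ps\sqrt{2h}$. ∎

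Next, consider a path $m_t$ of positive vectors whose logarithms are Lipschitz in $t$. Write $\partial$ for $d/dt$ and define
$$\mathcal E_\kappa(m)=\sum_ym(y)\exp\big((\partial\log m(y))^2/\kappa^2\big).$$

**Lemma 5.** *(a) Suppose that at a time of differentiability, $m(\mathcal Y)\le1$ and $|\partial m(E)|\le\kappa J(m(E))$ for every nonempty $E$. Then $\mathcal E_{3\kappa}(m)\le2$. The hypothesis on events holds if $|\partial\,\mathrm{KL}(\nu\|m)|\le\kappa\sqrt{1+\mathrm{KL}(\nu\|m)}$ for every fixed $\nu$.*

*(b) Suppose that $\mathcal E_\kappa(m)\lesssim m(\mathcal Y)$ for almost every $t$. Then $t\mapsto\sqrt{\mathrm{KL}(\nu\|Q_t)}$ is $O(\kappa)$-Lipschitz for every $\nu$, where $Q_t=m_t/m_t(\mathcal Y)$.*

*Proof.* (a) Let $g=\partial\log m$ and $v>0$. Applying the hypothesis to the sets $\{g>v\}$ and $\{g<-v\}$ gives $m(|g|>v)\le2e^{1-v^2/\kappa^2}$. Thus
$$\mathcal E_{3\kappa}(m)\le1+\int_0^\infty e^z\,m(|g|>3\kappa\sqrt z)\,dz\le1+e/4\le2 .$$
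For the last assertion, fix $\nu$ to be $m(\cdot\mid E)$ at the current time. Then $\partial\,\mathrm{KL}(\nu\|m)=-\partial m(E)/m(E)$ and $\mathrm{KL}(\nu\|m)=\log(1/m(E))$.

(b) The hypothesis makes $g$ an $O(\kappa)$-subgaussian variable under $Q_t$. For $h(t)=\mathrm{KL}(\nu\|Q_t)$, inequality (5) gives $|h'|=|\mathbb E_\nu g-\mathbb E_{Q_t}g|\lesssim\kappa\sqrt h$. Integrate the derivative of $\sqrt{h+\epsilon}$ and let $\epsilon\to0$. ∎

### A.2 The Upper Bound

For real $v,v'$ and $U$ uniform on $[0,1)$, the difference $\lfloor v+U\rfloor-\lfloor v'+U\rfloor$ has mean $v-v'$ and takes at most two consecutive values. For vectors in $\mathbb R^k$, it follows that
$$\mathbb E\big|\lfloor v+U\rfloor-\lfloor v'+U\rfloor\big|^2\le|v-v'|^2+\sqrt k\,|v-v'|.\tag{7}$$

**Proof of Lemma 2.** (a) Write $R=R_w(x)$ and $\delta_i=\operatorname{dist}(x_i,\mathbb Z)$. We always have $|R_i-x_i|\le\frac32+w|Z_i|$. If both $\delta_i\le\frac14$ and $w|Z_i|\le\frac14$, then $|R_i-x_i|=\delta_i$. In all cases,
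$$|R_i-x_i|\le7\max\big\{\delta_i,\ w|Z_i|\,\mathbf 1\{w|Z_i|>\tfrac14\}\big\}.$$
The square of the second entry is at most $\min\{w^2Z_i^2,16w^4Z_i^4\}$. Take expectations of squares and sum over $i$.

(b) After conditioning, we may assume $d=k\ge1$. Given $Z$, the coordinates of $R$ are independent, and each takes at most two consecutive values. At Hamming distance $H$, values of $f$ differ by at most $\sqrt H\le k^{-1/4}H+k^{1/4}$. By Lipschitz approximation and bounded differences, $f(R)$ is $O(k^{1/4})$-subgaussian given $Z$.

Let $\Phi(z)=\mathbb E[f(R)\mid Z=z]$. If $|z-z'|=t$, then (7) gives
$$|\Phi(z)-\Phi(z')|\le\sqrt{4w^2t^2+2wt\sqrt k}\le2wt+\sqrt w\,k^{1/4}(1+t).$$
By Lipschitz approximation and Gaussian concentration, $\Phi(Z)$ is $O(w+\sqrt w\,k^{1/4})$-subgaussian. Add the constants for $f(R)-\Phi(Z)$ and $\Phi(Z)$. ∎

**Proof of Theorem 1.** Let $x$ move at unit speed along a segment. Only finitely many scales matter, since $r\le\sqrt d/2$. The values $\log P_a(y)$ are bounded, and $(\ell,\tau)\mapsto(\sqrt{\ell_+}-\tau)_+^2$ is locally Lipschitz for $\tau\ge0$. Hence the logarithms of $q,m_j,u_j,u$ are Lipschitz in time. All derivative statements below hold at almost every time.

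*Step 1: one scale.* Let $S=\{i:\operatorname{dist}(x_i,\mathbb Z)\ge\frac14\}$, so that $|S|\le16r^2$. The vector $v=\partial c(x)$ is supported on $S$ and has $|v|\le2$. Let $\mathcal F$ be generated by $(Z_i,U_i)_{i\notin S}$.

Suppose that $j\ge1$ and $r\le r_{j+1}$. The choice of $w_j$ gives
$$d\min\{w_j^2,w_j^4\}=\Lambda^2r_j^2,\qquad |S|^{1/4}\lesssim\Lambda\sqrt{s_j},\qquad(1+\sqrt{w_j})\sqrt{s_j}\le2w_j .$$
Lemma 2(a) then yields
$$\mathbb E|A_j-x|^2\lesssim\Lambda^2r_j^2,\tag{8}$$
which also holds for $j=0$ when $r\le r_1$. By Lemma 2(b), every $L$-Lipschitz function of $A_j$ is $O(\Lambda Lw_j)$-subgaussian given $\mathcal F$.

For bounded $g$, differentiating the Gaussian density gives
$$\partial\,\mathbb Eg(A_j)=\mathbb E[\xi\,g(A_j)],\qquad\xi=\langle Z,v\rangle/w_j .\tag{9}$$
Given $\mathcal F$, the variable $\xi$ is centered and $(2/w_j)$-subgaussian.

*Step 2: the mixtures.* Apply (9) to $g(a)=P_a(E)$. Use Lemma 4 conditionally on $\mathcal F$, with $G=\sqrt{\log(1/P_{A_j}(E))}$, which by (6) is an $L$-Lipschitz function of $A_j$. Concavity of $J$ removes the conditioning:
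$$|\partial m_j(E)|\lesssim\Lambda L\,J(m_j(E))\qquad(j\ge1,\ r\le r_{j+1}).\tag{10}$$

*Step 3: the natural parameters.* Fix $\nu$. Let $f(a)=\sqrt{\mathrm{KL}(\nu\|P_a)}$, $F_j^2=\mathbb Ef(A_j)^2$ and $\bar f=\mathbb E[f(A_j)\mid\mathcal F]$. For $j\ge1$ and $r\le r_{j+1}$, equation (9) and Hölder's inequality give
$$|\partial F_j^2|=\big|\mathbb E\,\xi\,(f(A_j)^2-\bar f^2)\big|\le\|\xi\|_4\,\|f(A_j)-\bar f\|_4\cdot2F_j\lesssim\Lambda LF_j .$$
Where $A_0$ is used it is locally constant, so $\partial F_0^2=0$.

Put $F^2=\mathrm{KL}(\nu\|q)$. By (2), $F^2=\mathbb E_{\mu_x}f^2$. For $r_j\le r\le r_{j+1}$, this reads
$$F^2=F_j^2\cos^2\varphi+F_{j+1}^2\sin^2\varphi .$$
Inequality (8) gives $|F_j-F_{j+1}|\lesssim\Lambda Lr_j$, and $|\partial\varphi|\le2/r_j$. Differentiating,
$$|\partial F^2|\lesssim\Lambda L\,(F_j\cos\varphi+F_{j+1}\sin\varphi)\lesssim\Lambda LF.\tag{11}$$
For $r<r_0$ the derivative is zero.

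*Step 4: the mass of $u$.* If $r\le r_0$, then $u(\mathcal Y)\ge q(\mathcal Y)=1$. Otherwise choose $j\ge1$ with $r_{j-1}\le r\le r_j$, so that $\tau_j\ge C_1\Lambda Lr_j/4$. Let $b\sim\mu_x$ be independent of $A_j$. By convexity and (8),
$$\mathbb E_{m_j}\ell_j=\mathrm{KL}(m_j\|q)\le\mathbb E\,\mathrm{KL}(P_{A_j}\|P_b)\le L^2\,\mathbb E|A_j-b|^2\lesssim(\Lambda Lr_j)^2 .$$
Fix $C_1$ large enough that this is at most $\tau_j^2/2$.

The negative part of $\ell_j$ is at most $q/m_j$, whose mean under $m_j$ is at most one. Markov's inequality therefore gives $(\ell_j)_+\le\tau_j^2+2$ with $m_j$-probability at least $\frac12$. On that event $u_j\ge e^{-2}m_j$. Hence
$$u(\mathcal Y)\ge e^{-2}/2.\tag{12}$$

*Step 5: the derivative of $u$.* By (10), (11) and Lemma 5(a), we can choose $\kappa=O(\Lambda L)$ so that $\mathcal E_\kappa(q)\le2$ and, whenever $\tau_j>0$,
$$\mathcal E_\kappa(m_j)\le2,\qquad 2|\partial\tau_j|\le\kappa .$$
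Suppose $\tau_j>0$. For each output $y$, put $\beta=1-\tau_j/\sqrt{\ell_j}$ if $\ell_j>\tau_j^2$, and $\beta=0$ otherwise. Then
$$u_j=m_je^{-\beta^2(\ell_j)_+}=m_j^{1-\beta^2}q^{\beta^2},$$
$$\partial\log u_j=(1-\beta)\,\partial\log m_j+\beta\,\partial\log q+2\beta\sqrt{(\ell_j)_+}\,\partial\tau_j .$$
Since $e^{(z_1+z_2+z_3)^2/9}\le e^{z_1^2}+e^{z_2^2}+e^{z_3^2}$, we obtain
$$u_je^{(\partial\log u_j)^2/9\kappa^2}\le m_je^{(\partial\log m_j)^2/\kappa^2}+m_j^{1-\beta^2}\big(qe^{(\partial\log q)^2/\kappa^2}\big)^{\beta^2}+m_j .$$
The middle term is at most $m_j+qe^{(\partial\log q)^2/\kappa^2}$. Summing over $y$ gives $\mathcal E_{3\kappa}(u_j)\le6$.

At almost every time, a maximum of finitely many Lipschitz functions has the same derivative as any function attaining it. The maximum in (3) is attained by $q$ or by one of at most three $u_j$ with $\tau_j>0$. Hence $\mathcal E_{3\kappa}(u)\le20$.

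By (12) and Lemma 5(b), the function $x\mapsto\sqrt{\mathrm{KL}(\nu\|Q_x)}$ is $O(\Lambda L)$-Lipschitz for every $\nu$. By Lemma 1, $Q$ is $O(\Lambda^2M)$-private. ∎

### A.3 The Lower Bound

**Proof of Lemma 3.** Draw the $g_j$ independently and uniformly. Fix a nonzero $h\in\mathbb Z^d$ with $\|h\|_\infty<B$, and an integer $1\le n\le\|h\|_1$. The fraction of $j$ with $|\langle g_j,h\rangle|\ge n$ has mean at most $2e^{-n^2/2|h|^2}$. By Hoeffding's inequality, it exceeds its mean by $e^{-T}$ with probability at most $\exp(-2Ne^{-2T})\le e^{-2T^2}$. There are at most $(2B)^dBd\le e^{T^2}$ pairs $(h,n)$, so some codebook has no such deviation.

For this codebook, every such $h$ and every $t>0$ satisfy
$$\frac1N\#\big\{j:\min\{|\langle g_j,h\rangle|,2T\}\ge t\big\}\le3e^{-t^2/2|h|^2}.\tag{13}$$
Indeed, the left side is zero unless $t\le2T$ and $t\le\|h\|_1\le|h|^2$. In that case $t^2/2|h|^2\le T$, and we apply the preceding bound with $n=\lceil t\rceil$.

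Take distinct grid points $a,b$ and let $V=P_a/P_b-1$. Each $P_b$ lies between $\frac12$ and $\frac32$ times the uniform distribution, so
$$|V(y)|\le2\lambda\min\{|\langle y,a-b\rangle|,2T\}.$$
By (13), $V$ is $O(\lambda|a-b|)$-subgaussian under $P_b$, and it is centered. For $\alpha\ge2$,
$$D_\alpha(P_a\|P_b)\le\frac{\log\mathbb E_{P_b}e^{\alpha V}}{\alpha-1}\lesssim\alpha\lambda^2|a-b|^2 .$$
For $1<\alpha<2$, use $D_\alpha\le D_2$. A sufficiently small $c_0$ completes the proof. ∎

**Proof of Theorem 2.** Let $Q$ be an $(M',\Delta)$-private interpolation, and put $L'=\sqrt{M'/2}$. Fix $\theta\in(0,1]$.

Draw $a$ uniformly from the grid and set $x=a+\zeta$. The coordinates of $\zeta$ are independent of $a$ and of each other. Each is uniform on $[-\frac12,\frac12]$ with probability $\theta$, and zero otherwise. Let $\mathbb P$ be the law of $(a,x,y)$ when $y\sim P_a$, and let $\mathbb Q$ be its law when $y\sim Q_x$.

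We compare the two means of $W=\langle y,\bar x\rangle$. The $\bar x_i$ are independent, centered and bounded by $B/2$. So for each fixed $y$, the variable $\langle y,\bar x\rangle$ is centered and $T$-subgaussian.

*Step 1: correlation on the grid.* Let $X=\sum_i\bar a_i$, which has the same law as $\langle y,\bar a\rangle$ for every sign vector $y$. We have
$$\mathbb EX^2=\frac{d(B^2-1)}{12}\in\Big[\frac{T^2}{16},\frac{T^2}{12}\Big],\qquad\mathbb EX^4\le3(\mathbb EX^2)^2,$$
where the second bound holds because a discrete uniform variable has kurtosis below 3. Also $X\phi(X)\ge X^2-X^4/T^2$. Under $\mathbb P$, the vector $\zeta$ is centered and independent of $(a,y)$. Therefore
$$\mathbb E_{\mathbb P}W=\lambda\,\mathbb E[X\phi(X)]\ge\tfrac3{64}\lambda T^2.\tag{14}$$

*Step 2: leaving the grid.* Since $P_a$ is at most $\frac32$ times uniform, $W$ is $O(T)$-subgaussian under $\mathbb P$. Since $P_a=Q_a$, the bound following (6), with $\nu=Q_x$, gives
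$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathbb E\,\mathrm{KL}(Q_x\|Q_a)\le L'^2\,\mathbb E(|\zeta|+\Delta)^2 .$$
As $\mathbb E|\zeta|^2\le\theta d$, inequality (5) yields
$$\mathbb E_{\mathbb P}W-\mathbb E_{\mathbb Q}W\lesssim TL'\big(\sqrt{\theta d}+\Delta\big).\tag{15}$$

*Step 3: correlation off the grid.* The law $\pi$ of $\bar x_i$ is supported on $[-B/2,B/2]$ and dominates $\theta/B$ times Lebesgue measure there. For a smooth $g$ with oscillation $\operatorname{osc}(g)$ on this interval,
$$\operatorname{Ent}_\pi(g^2)\le\frac{\operatorname{Var}_\pi(g^2)}{\mathbb E_\pi g^2}\le2\operatorname{osc}(g)^2\le2B\int_{-B/2}^{B/2}(g')^2\le\frac{2B^2}\theta\,\mathbb E_\pi(g')^2 .$$
The first inequality uses $\log t\le t-1$. The second uses $\operatorname{Var}(g^2)=\frac12\mathbb E(g-\tilde g)^2(g+\tilde g)^2$ for an independent copy $\tilde g$. Hence every 1-Lipschitz function of $x$ is $(B/\sqrt\theta)$-subgaussian.

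Let $G_y(x)=\sqrt{\log(1/Q_x(y))}$. By (6) and Lipschitz approximation, $G_y$ is $O(L'(B/\sqrt\theta+\Delta))$-subgaussian. Put $p_y=\mathbb EQ_x(y)$. Apply Lemma 4 with $\xi=\langle y,\bar x\rangle$ and sum over $y$:
$$\mathbb E_{\mathbb Q}W\lesssim TL'\Big(\frac B{\sqrt\theta}+\Delta\Big)\sum_yJ(p_y)\lesssim T^{3/2}L'\Big(\frac B{\sqrt\theta}+\Delta\Big).\tag{16}$$
The last inequality holds because concavity gives $\sum_yJ(p_y)\le\sqrt{1+\log2N}\lesssim\sqrt T$.

*Step 4: choosing $\theta$.* Combine (14)–(16) with $\lambda=c_0\sqrt M$ and $T=B\sqrt d\ge2$:
$$\sqrt{\frac M{M'}}\lesssim\frac{\sqrt\theta}B+\frac B{\sqrt{\theta T}}+\frac\Delta{\sqrt T}.$$
With $\theta=\min\{1,B^2/\sqrt T\}$, the right side is $O(T^{-1/4}+B/\sqrt T+\Delta/\sqrt T)$. Thus $M'/M\gtrsim\min\{\sqrt T,\,T/B^2,\,T/\Delta^2\}$, which is the stated bound. ∎

### A.4 The Multilinear Rule

**Proof of Theorem 3.** *Upper bound.* Let $|x-x'|\le\Delta\le\sqrt d$. Using the same $U$, put $A=\lfloor x+U\rfloor$ and $A'=\lfloor x'+U\rfloor$. We have $\mathbb E\|A-A'\|_1=\|x-x'\|_1\le\Delta\sqrt d$. Together with (7), this gives
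$$L\,\mathbb E|A-A'|\le\gamma:=L\min\big\{\Delta\sqrt d,\ (2\Delta\sqrt d)^{1/2}\big\}.$$
For $t\in[0,1]$, define
$$\log q_t=(1-t)\,\mathbb E\log P_A+t\,\mathbb E\log P_{A'} .$$
These vectors have mass at most one, and the normalized endpoints are $I_x$ and $I_{x'}$.

Fix $\nu$, and let $f(a)=\sqrt{\mathrm{KL}(\nu\|P_a)}$ and $F_t^2=\mathrm{KL}(\nu\|q_t)$. The possible values of $A$ and $A'$ lie in a set of diameter at most $3\sqrt d$. Since $Md\le1$, the function $f$ varies by at most 3 on this set. As $F_t^2$ is an average of $f^2$ over the set, $f\le F_t+3$ there. Hence
$$|\partial F_t^2|=\big|\mathbb E[f(A')^2-f(A)^2]\big|\le2\gamma(F_t+3).$$
Taking $\nu=P_a$ for a point $a$ of the set gives $F_t\le3$, so $q_t(\mathcal Y)\ge e^{-9}$. Lemmas 5 and 1 now give $D_\alpha(I_x\|I_{x'})\lesssim\alpha\gamma^2$ for all $\alpha>1$. The inflation is therefore $O(\min\{d,\sqrt d/\Delta\})$.

*Lower bound.* Let $P_a$ output one bit with log-odds $2\sqrt M\,|a|$. A Bernoulli variable has Fisher information at most $\frac14$ about its log-odds, and $a\mapsto|a|$ is 1-Lipschitz. So $P$ is $M$-private by the result quoted in Section 2.3.

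Take $x=(\Delta/\sqrt d)\mathbf 1$. The log-odds of $I_0$ are zero. Those of $I_x$ are $\eta=2\sqrt M\,\mathbb E\sqrt H\le2$, where $H$ is binomial with $d$ trials and mean $n=\Delta\sqrt d$. Hölder's inequality gives
$$(\mathbb E\sqrt H)^2\ge\frac{(\mathbb EH)^3}{\mathbb EH^2}\ge\frac{n^2}{1+n}.$$
Since $\eta\le2$, we have $\mathrm{KL}(I_x\|I_0)\gtrsim\eta^2$. If $I$ is $(M',\Delta)$-private, this divergence is at most $M'\Delta^2/2$. Hence
$$\frac{M'}M\gtrsim\frac d{1+\Delta\sqrt d}\gtrsim\min\Big\{d,\frac{\sqrt d}\Delta\Big\}.\qquad∎$$

**Proof of Corollary 1.** For the upper bound, use the better of Theorems 1 and 3.

For the lower bound, let $B'=\lceil\max\{2,d^{1/6},\Delta\}\rceil\le B$. Build the mechanism of Lemma 3 on the grid with $B'$ points per coordinate, and extend it to the full grid by clamping. Any interpolation of the extension restricts to an interpolation on the smaller box. Each of the three terms in Theorem 2, with $B'$ in place of $B$, is $\Omega(\min\{d^{1/3},\sqrt d/\Delta\})$. ∎
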